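# MACHINE SEQUENCING: CRITICAL TREES AND A SUBFACTORIAL ALGORITHM FOR THE JOB SHOP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balas proved that a minimaximal path in a disjunctive graph can be found by a finite two-phase procedure. For $n$ operations, with unrestricted processing times and numbers of items and machines, the best worst-case bounds we know of are still of the form $n^{\Theta(n)}$. This paper gives a deterministic algorithm with running time $2^{O(n(\log n)^{4/5}\log\log n)}$, up to a polynomial in the input length, when each disjunctive arc length is a processing time plus a sequence-independent set-up time. This covers the classical job shop with processing times of any size. Section 2 states the problem. Section 3 shows how to solve systems of comparisons between long numbers, and section 4 reduces sequencing to such systems. Section 5 treats arbitrary nonnegative integer arc lengths. There the bound is $n^{o(n)}$ if each length has $o(n\log n)$ bits, and $(n!)^{1/2+o(1)}$ without this restriction.

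## 1. INTRODUCTION

In the model of Roy and Sussmann [13], machine sequencing is the problem of orienting the disjunctive arcs of a graph so that its critical path is as short as possible. Balas [1] solves it by alternating between a search for a new orientation and a critical path computation. His Theorem 2 states that this procedure is finite. The proof bounds the number of orientations examined by $2^p$, where $p$ is the number of disjunctive pairs.

For $n$ operations, enumerating the machine orders takes at most $n!$ critical path computations. Single-exponential algorithms are known for many problems with a fixed number of machines [8, 15], and dynamic programming [5] gives good bounds when the items are few and the processing times small. We know of no earlier bound $n^{o(n)}$ for the unrestricted job shop. The one-machine case with arbitrary symmetric arc lengths is the channel assignment problem. For lengths at most $\ell$, Kowalik and Socała [10] solve it in time $2^n(\ell+1)^{n/2}n^{O(1)}$. For unbounded lengths, Socała [14] excluded time $n^{o(n)}$ under the Exponential Time Hypothesis.

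That hypothesis was refuted in 2026 by OpenAI [12] and by Claude [4]; see [11] for an account, and [9] for an extension to more general Boolean constraints. These algorithms save a factor of about the square root of a logarithm in the exponent. This is not enough for the direct encoding of a job shop, in which each of the $n$ starting times may need $n$ bits or more.

We replace the procedure of [1] by deterministic algorithms with the following running times, up to a polynomial in the input length.

| Disjunctive arc lengths | Time | Result |
|---|---|---|
| $d_{ij}=p_i+s_j$, of any size | $2^{O(n(\log n)^{4/5}\log\log n)}$ | Theorem 2 |
| arbitrary, all lengths having at most $n^{1-\delta}$ bits, $\delta>0$ fixed | $2^{O(n(\log n)^{9/10}\log\log n)}$ | Theorem 3 |
| arbitrary, all lengths having $o(n\log n)$ bits | $n^{o(n)}$ | Theorem 3 |
| arbitrary, of any size | $\sqrt{n!}\;2^{O(n\log\log n)}$ | Theorem 4 |

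The bounds are asymptotic, and no practical efficiency is claimed. The method is to cut the tree of longest paths of a schedule into pieces, each of which has a short list of possible timings. The comparisons between pieces are then replaced by equations between short strings, however long the numbers compared may be.

Several ingredients are borrowed. Lemma 1 is a counting result of the kind discovered in [4, 12], and we claim no priority for it. We prove it in the form needed here, so nothing below depends on those preprints. Lemma 2 is Bentley's multidimensional divide-and-conquer [2], used for exponential algorithms in [7]. The shortening of labels in Theorem 1 is in the spirit of the container method, which [9] combines with the new satisfiability algorithms. Section 5 uses sampling in the manner of Clarkson [3], and the meet-in-the-middle method of [6, 10].

## 2. PROBLEM FORMULATION

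Let $N=\{1,\dots,n\}$ be the set of operations, and add a source $0$ and a sink $n+1$. The operations of each item lie on a prescribed path from source to sink. The arcs of these paths are *conjunctive* and form the set $Z$. Every operation belongs to one item and one machine. Any two operations $i,j$ on the same machine give a *disjunctive pair* of arcs $(i,j),(j,i)$. Every arc has a nonnegative integer length $d_{ij}$ of at most $B$ bits.

A *selection* contains one arc from each disjunctive pair. Problem $P$ is to find a selection which forms no circuit together with $Z$, and which minimizes the length of a longest path from source to sink. We write $|P|$ for the input length.

We call $P$ *separable* if it is given with nonnegative integers $p_i,s_j$ such that

$$d_{ij}=p_i+s_j\quad\text{for every disjunctive arc }(i,j).\tag{1}$$

The conjunctive lengths remain arbitrary. The classical job shop is separable, with $s_j=0$.

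Replace every length $d$ by $(n+2)d+1$. A path has at most $n+1$ arcs, so a selection optimal for the new lengths is optimal for the old ones. Separability is preserved, now with $p_i>0$. We therefore assume that all lengths are positive and have $B+O(\log n)$ bits.

Fix an integer $T$. A *schedule* is an integer vector $t$ with $t_0=0$, $t_{n+1}=T$, and

$$t_i+d_{ij}\le t_j\qquad\text{for }(i,j)\in Z,\tag{2}$$

$$t_i+d_{ij}\le t_j\ \ \text{or}\ \ t_j+d_{ji}\le t_i\qquad\text{for every disjunctive pair.}\tag{3}$$

A schedule determines a circuit-free selection with longest path at most $T$, and every such selection gives a schedule. By binary search on $T$, it suffices to find a schedule or establish that none exists.

Logarithms are to base 2. To *guess* an object means to try all its possible values. Instances with $n$ below a constant are solved by enumeration.

## 3. A CLASS OF COMPARISON CONSTRAINTS

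A *comparison system* has variables $x_a$, each ranging over a finite list $L_a$, and constraints of the form

$$\varphi(x_a)\le\psi(x_b).\tag{4}$$

Each constraint has its own integer-valued functions $\varphi,\psi$, given by tables. Throughout this section $m\ge2$ is an integer, and

$$K=2^m,\qquad \eta=\frac{\log m}{m^{1/4}}.$$

Note that $\eta$ is bounded above. We need two lemmas.

**LEMMA 1:** Consider $K\times K$ arrays with entries in $\{0,1\}^q$, and let $V=K^2q$. Given a list of permitted contents for each row and each column, one can count the arrays whose rows and columns are all permitted in time $2^{O(\eta^2V)}$.

**PROOF:** Index rows and columns by $H=\{0,1\}^m$, with addition $\oplus$ modulo 2. Put

$$M(\lambda)=\begin{pmatrix}1-\lambda^2&2\lambda-\lambda^3\\-\lambda&1-\lambda^2\end{pmatrix}.$$

Then $\det M(\lambda)=1$, $M(0)=I$, and $M(1)=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. For $z\in H$ define the $H\times H$ matrix

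$$M_z=M(z_1\lambda_1)\otimes\cdots\otimes M(z_m\lambda_m).$$

At $\lambda_1=\dots=\lambda_m=1$, this is a signed permutation matrix for $u\mapsto u\oplus z$. Write $M_z[Y,X]$ for the minor with row set $Y$ and column set $X$. It is taken to be $0$ if $|X|\ne|Y|$, and $1$ if both sets are empty.

We first show that every minor satisfies

$$\deg M_z[Y,X]\le\tfrac32K\sqrt m,\tag{5}$$

where $\deg$ is total degree. For a nonzero minor, choose a real point $\alpha$ with nonzero coordinates at which its leading homogeneous part does not vanish. Set $\lambda_i=\tau\alpha_i$ and let $\tau\to\infty$. The singular values of $M(\tau\alpha_i)$ have orders $\tau^3$ and $\tau^{-3}$. Hence those of $M_z$ have orders $\tau^{3\sum_i z_i\sigma_i}$, one for each $\sigma\in\{-1,1\}^m$. The absolute value of a minor is at most the product of the singular values exceeding 1. Its degree is therefore at most

$$3\sum_\sigma\max\Big(0,\sum_i z_i\sigma_i\Big)=\frac32\sum_\sigma\Big|\sum_i z_i\sigma_i\Big|\le\frac32K\sqrt m,$$

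by the Cauchy–Schwarz inequality. This proves (5).

A *choice* consists of a permitted row $x_u$ for every $u\in H$ and a permitted column $y_v$ for every $v\in H$. It describes an array when $x_u(v)=y_v(u)$ for all $u,v$. Introduce $2Kq$ *layers* $\ell=(z,c,\nu)$, where $z\in H$, $1\le c\le q$, and $\nu\in\{1,2\}$. For a given choice put

$$X_\ell=\{u:\text{bit }c\text{ of }x_u(u\oplus z)\text{ is }1\},\qquad Y_\ell=\{v:\text{bit }c\text{ of }y_v(v\oplus z)\text{ is }1\}.$$

The choice describes an array exactly when $Y_\ell=X_\ell\oplus z$ in every layer. Define

$$F(\lambda_1,\dots,\lambda_m)=\sum_{\text{choices}}\ \prod_{\ell=(z,c,\nu)}M_z[Y_\ell,X_\ell].\tag{6}$$

Each minor occurs twice, once for each $\nu$, so the signs disappear and $F(1,\dots,1)$ is the required count. By (5), $\deg F\le3V\sqrt m$.

Let $r=\lceil\log m\rceil$ and $h=\lfloor3rV/\sqrt m\rfloor$. In every monomial of $F$, the $r$ smallest exponents have sum at most $h$. Thus we obtain all coefficients of $F$ if, for every set $J$ of $r$ variables, we compute the terms of degree at most $h$ in those variables.

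Fix $J$. Write $M_z=D_z+E_z$, where $D_z$ results from setting the variables in $J$ to zero. Then $D_z$ is block diagonal. Its blocks are the $2^r$ subcubes $Q$ of $H$ on which the coordinates in $J$ are constant. Order $H$ so that each subcube is an interval. This does not alter (6), in which the minors are squared. The expansion of the determinant of a sum gives

$$M_z[Y,X]=\sum_{\substack{A\subseteq Y,\ A'\subseteq X\\|A|=|A'|}}\operatorname{sgn}(A,Y)\operatorname{sgn}(A',X)\,E_z[A,A']\prod_Q D_z\big[(Y\setminus A)\cap Q,\ (X\setminus A')\cap Q\big],\tag{7}$$

where $\operatorname{sgn}(A,Y)=\prod_{v\in Y}(-1)^{|\{a\in A:\,a\ge v\}|}$.

Substitute (7) into (6), and take the sum over the families $(A_\ell,A'_\ell)_\ell$ outside. Every monomial of $E_z[A,A']$ has degree at least $|A|$ in the variables of $J$. So only families with $\sum_\ell|A_\ell|\le h$ are needed. Their number is at most

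$$\Big(\sum_{i\le h}\binom{2V}{i}\Big)^2=2^{O(\eta^2V)}.$$

For a fixed family, the minors of $E_z$ do not depend on the choice. The signs, the minors of $D_z$, and the indicators of $A_\ell\subseteq Y_\ell$ and $A'_\ell\subseteq X_\ell$ are products of factors, each depending only on the $x_u,y_v$ with indices in one subcube. The sum over choices is therefore a product of $2^r$ sums. Each has at most $2^{2V/2^r}\le2^{2V/m}$ terms, and we evaluate it directly.

All polynomials involved have $m\le\log V$ variables, and their degrees and coefficient lengths are polynomial in $V$. Their arithmetic, the expansion of the minors, and the enumeration of $J$ contribute a factor $2^{O(\log^2V+Km)}$, which is within the stated bound. Q.E.D.

**LEMMA 2:** Let $X,Y$ be disjoint sets with $|X|+|Y|\le2^h$, and let each element $x$ of their union carry a vector $v(x)\in\mathbb Z^e$. There are $\binom{h+e}{e}$ labelings of $X\cup Y$ with the following property. For $x\in X$ and $y\in Y$, we have $v(x)\le v(y)$ coordinatewise if and only if some labeling gives $x$ and $y$ the same label. Any one labeling can be computed in $O(h+e)$ rounds of sorting.

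**PROOF:** If $e=0$ or $h=0$, a constant labeling suffices. Otherwise sort by the first coordinate, placing $X$ before $Y$ in case of ties, and split into a lower and an upper half. Pairs with $x$ upper and $y$ lower fail the first comparison.

Pairs with $x$ lower and $y$ upper pass it. By induction they are handled by $\binom{h+e-1}{e-1}$ labelings, in which every remaining element receives a label of its own.

Pairs within one half are handled by $\binom{h-1+e}{e}$ labelings. The two halves can be treated simultaneously, using disjoint sets of labels.

The two counts add up to $\binom{h+e}{e}$. A single labeling follows this recursion to depth at most $h+e$, sorting disjoint sets at each depth. Q.E.D.

**THEOREM 1:** Suppose a comparison system has nonempty lists and at most $g$ constraints, and that

$$\sum_a\log|L_a|\le W,\qquad \max_a\log|L_a|\le W/2^m,\qquad 8^m\le W,\qquad 1\le g\le W.$$

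Then one can find a solution, or establish that none exists, in time

$$2^{O(\eta W+g(m+\log(W/g)))}\tag{8}$$

times a polynomial in the size of the tables.

**PROOF:** Distribute the variables among $K$ groups, always adding to the group with least total $\log|L_a|$. Treat each group as one variable, and delete from its list the elements violating a constraint within the group. There are now $K$ lists, each of size at most $2^w$, where $w=2W/K$. Factors $2^{O(w)}$ and $W^{O(K^2)}$ are absorbed by (8). It suffices to decide feasibility, since a solution can then be found by repeatedly halving the lists.

*Step 1: From comparisons to equations.* Suppose $e_{ab}$ constraints join variables $a$ and $b$. Changing signs where necessary, we may write all of them with $x_a$ on the left. Apply Lemma 2 with $h=\lceil w\rceil+1$, and guess one labeling $f_{ab}=f_{ba}$ for every pair. The number of guesses is at most

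$$\prod_{a<b}\binom{h+e_{ab}}{e_{ab}}\le\binom{K^2h+g}{g}=2^{O(g(m+\log(W/g)))}.$$

The system is feasible if and only if, for some guess, there is a solution of

$$f_{ab}(x_a)=f_{ab}(x_b)\qquad(a\ne b).\tag{9}$$

*Step 2: Shortening the labels.* Let $x^*$ solve (9), and put $\gamma=\lceil1/\eta\rceil$. For a set $S$ of variables define

$$L_a^S=\{x\in L_a: f_{ab}(x)=f_{ab}(x_b^*)\text{ for all }b\in S\setminus\{a\}\},\qquad \Phi(S)=\sum_a\log|L_a^S|.$$

Since $x_a^*\in L_a^S$, we have $0\le\Phi(S)\le Kw$. Starting from the empty set, add a variable to $S$ whenever this lowers $\Phi$ by more than $\gamma w$. The process stops with $|S|\le K/\gamma$ and

$$\sum_{a\ne b}\log\frac{|L_a^S|}{|L_a^{S\cup\{b\}}|}\le\gamma w\qquad\text{for every }b.\tag{10}$$

Guess $S$ and the values $x_b^*$ for $b\in S$. There are at most $2^{K+Kw/\gamma}=2^{O(\eta W)}$ possibilities. Replace each list by $L_a^S$.

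Rank the labels of $f_{ab}$ by decreasing frequency in $L_a^S$, breaking ties by a fixed rule. The label used by $x^*$ occurs $|L_a^{S\cup\{b\}}|$ times. Its rank $r_{ab}$ is therefore at most $|L_a^S|/|L_a^{S\cup\{b\}}|$. Put $\beta_{ab}=\lceil\log\min(r_{ab},r_{ba})\rceil$. By (10),

$$\sum_{a\ne b}\beta_{ab}\le\Delta:=\gamma w+K\qquad\text{for every }b.\tag{11}$$

Guess the numbers $\beta_{ab}$, subject to (11), and guess for each pair which of its two rankings attains the minimum. There are $W^{O(K^2)}$ possibilities. Permit only the first $2^{\beta_{ab}}$ labels of that ranking, and encode them by strings of $\beta_{ab}$ bits. When this has been done for all pairs, delete every list element having a label that is not permitted.

The correct guesses retain $x^*$. No guess creates a false solution, since we have only deleted elements and renamed labels injectively.

*Step 3: Forming an array.* Join $a$ and $b$ by $\beta_{ab}$ parallel edges, one for each bit on which they must agree. By (11), this multigraph has maximum degree at most $\Delta$. Greedily give it a proper edge coloring with at most $2\Delta$ colors. Name the colors by pairs $(v,c)$, where $1\le v\le K$ and $1\le c\le q=\lceil2\Delta/K\rceil$.

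Each element of list $a$ defines a permitted row $a$. In this row, bit $c$ of entry $v$ is the element's bit on the edge of color $(v,c)$ at $a$, or zero if there is no such edge. Column $v$ is permitted if, for every $c$ and every edge $\{a,b\}$ of color $(v,c)$, its entries $a$ and $b$ agree in bit $c$.

A permitted array exists exactly when (9) is solvable in the remaining lists. Here $V=K^2q=O(\gamma W)$. Lemma 1 decides the question in time $2^{O(\eta^2\gamma W)}=2^{O(\eta W)}$. Multiplying by the numbers of guesses gives (8). Q.E.D.

## 4. THE ALGORITHM

To apply Theorem 1 we need short lists of starting times. Let $k$ be an integer with $2\le k\le\sqrt n$. A *frame* consists of

a) a partition of $N$ into *classes* $N_1,\dots,N_k$, possibly empty, each of size at most $2n/k$; and

b) for each class, a list of at most $(n+1)^{2n/k}$ integer vectors $(t_j)_{j\in N_a}$, called *timings*.

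A frame *contains* a schedule if the restriction of the schedule to each class is one of the timings of that class.

**LEMMA 3:** One can generate a family of frames such that, if a schedule exists, some frame contains a schedule. The number of frames is $2^{O(n\log k)}$ if $P$ is separable, and $2^{O(n\log k+kB)}$ in general. Each is generated in time $2^{O(n\log n/k)}|P|^{O(1)}$.

**PROOF:** Take the selection determined by a schedule. For $j\in N$, let $t_j$ be the length of a longest path from $0$ to $j$. This again gives a schedule. For each $j\in N$ choose an entering arc $(i,j)$ with $t_j=t_i+d_{ij}$. These arcs form a tree rooted at $0$, which we call the *critical tree*.

As long as possible, choose a deepest operation whose remaining subtree has at least $n/k$ nodes, call it an *anchor*, and delete that subtree. The set $R$ of anchors has at most $k$ members. Removing $R\cup\{0\}$ from the original tree leaves components with fewer than $n/k$ nodes each. Distribute these components and the individual anchors among $k$ classes, always adding to a smallest class. Then a) holds, and the parent of every non-anchor lies in its own class or in $R\cup\{0\}$.

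Guess the partition, the set $R$, and the times of the anchors. For each class $N_a$, try every way of giving its non-anchors an entering arc from $N_a\cup R\cup\{0\}$. Whenever these arcs form no circuit, compute a timing by adding lengths from the anchors and the source. This gives lists satisfying b), and the correct guess gives a frame containing $t$.

There are $2^{O(n\log k)}$ choices of the partition and of $R$. In general there are $2^{O(k(B+\log n))}$ choices of anchor times, which proves the general bound.

Now let $P$ be separable. If $h$ is processed between $i$ and $j$ on their machine, then

$$t_j-t_i\ge d_{ih}+d_{hj}=d_{ij}+s_h+p_h>d_{ij}.\tag{12}$$

Thus a disjunctive arc of the critical tree joins consecutive operations of a machine, and at most one such arc leaves any operation.

Consider the $3n$ numbers $p_j$, $s_j$, and the length of the conjunctive arc entering $j$, for $j\in N$. Every tree arc has a length made up of one or two of these numbers, and each number is used by at most one tree arc. Assign to each number the set of anchors below its arc, or the empty set if it is unused. The time of an anchor is the sum of the numbers whose sets contain it.

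Any two of these sets are nested or disjoint, so there are at most $2k$ different ones. Guess these sets and the assignment of the $3n$ numbers to them. This determines the anchor times, and there are at most $2^{2k^2}(2k)^{3n}=2^{O(n\log k)}$ possibilities. Q.E.D.

Let $P$ be separable, and set $m=\lceil(\log n)^{4/5}\rceil$ and $k=2^m$. The algorithm alternates between two phases.

**Phase I.** Generate the next combination of the following objects: a frame from Lemma 3, a first operation for each machine, and a class index $\alpha(j)$ for every operation $j$ that is not first. If all combinations have been tried, stop: there is no schedule. Otherwise go to Phase II.

**Phase II.** Introduce one variable for each class $N_a$. A value of this variable is a timing of the class together with an injective map

$$\rho:\{j:\alpha(j)=a\}\longrightarrow N_a,$$

where $\rho(j)$ is another operation on the machine of $j$. Impose (2), and impose

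$$t_{\rho(j)}+d_{\rho(j)j}\le t_j\qquad\text{for every }j\text{ that is not first.}\tag{13}$$

Delete the values violating a constraint that involves only one variable. If no list is empty, solve the remaining system by Theorem 1. If there is a solution, output its times. Otherwise return to Phase I.

**THEOREM 2:** A separable problem $P$, and in particular a classical job shop problem, can be solved deterministically in time

$$2^{O(n(\log n)^{4/5}\log\log n)}\,|P|^{O(1)}.$$

The numbers of items and machines and the sizes of the lengths are unrestricted.

**PROOF:** The left side of (13) depends only on variable $\alpha(j)$, and the right side only on the variable for the class of $j$. Each side of (2) also depends on at most one variable. Phase II therefore forms a comparison system.

Suppose this system has a solution. The maps $\rho$ have disjoint ranges, so they combine into one injective map. By (13), following $\rho$ strictly decreases the time. Hence from any operation we reach the first operation of its machine. By injectivity, the operations of each machine form a single chain. Inequality (13) separates consecutive members of the chain. Since $d_{ih}+d_{hj}\ge d_{ij}$, all other pairs are separated as well. Thus (3) holds, and the output is a schedule.

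Conversely, if a schedule exists, some frame contains one. Take its first operations, let $\rho(j)$ be the machine predecessor of $j$, and let $\alpha(j)$ be the class of $\rho(j)$. Phase I generates this combination, and its system is feasible.

There are $2^{O(nm)}$ combinations. Theorem 1 applies with $W=4n\log(n+1)$ and $g=2n$. Apart from the polynomial factor, the logarithm of the total time is

$$O\Big(nm+n\log\log n+\frac{n\log n\,\log m}{m^{1/4}}\Big)=O\big(n(\log n)^{4/5}\log\log n\big).$$

Q.E.D.

## 5. DISJUNCTIVE GRAPHS WITH ARBITRARY ARC LENGTHS

Without (1), it is no longer enough to separate consecutive operations, and on the order of $n^2$ constraints may matter. We reduce their number by guessing the timings of a small sample of classes.

**THEOREM 3:** For every integer $m$ with $2\le m\le\frac14\log n$, an arbitrary problem $P$ can be solved deterministically in time $2^{O(E)}|P|^{O(1)}$, where

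$$E=4^mB+nm^{1/8}(m+\log\log n)+\frac{n\log n\,\log m}{m^{1/8}}.\tag{14}$$

In particular, the time is $2^{O(n(\log n)^{9/10}\log\log n)}$ if $B\le n^{1-\delta}$ for a fixed $\delta>0$, and it is $n^{o(n)}$ if $B=o(n\log n)$.

**PROOF:** Put $k=4^m$ and $\varepsilon=m^{-1/8}$. Suppose a frame from Lemma 3 contains a schedule $t^*$. Sort the operations by $t^*$, and divide the sorted sequence into $k$ consecutive *blocks* of size at most $2n/k$.

*The sample.* For a class $a$ and an operation $j$, let $h(a,j)$ be the maximum of $t_i^*+d_{ij}$ over the operations $i\in N_a$ that precede $j$ on its machine. Define $h'(a,j)$ in the same way, using only operations in blocks earlier than that of $j$. Empty maxima are zero. For a set $S$ of classes put

$$l_j=\max_{a\in S}h(a,j),\qquad l'_j=\max_{a\in S}h'(a,j),\tag{15}$$

$$U=\{(a,j):h(a,j)>l_j\ \text{ or }\ h'(a,j)>l'_j\}.$$

Choose $S$ uniformly among the sets of $\sigma=\lceil\varepsilon k\rceil$ classes. In any fixed ordering of the classes, the expected number that come before the first member of $S$ is $(k-\sigma)/(\sigma+1)\le1/\varepsilon$. Apply this, for each $j$, to the orderings by decreasing $h(a,j)$ and by decreasing $h'(a,j)$. It follows that some $S$ has $|U|\le2n/\varepsilon$.

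Add to this $S$ all classes occurring in more than $2n/(\varepsilon\sqrt k)$ pairs of $U$. There are at most $\sqrt k$ of them. The set $U$ can only shrink, and it loses all pairs of the added classes. We have obtained

$$|S|=O(\varepsilon k),\qquad |U|\le\frac{2n}{\varepsilon},\qquad |\{j:(a,j)\in U\}|\le\frac{2n}{\varepsilon2^m}\quad\text{for all }a.\tag{16}$$

The algorithm guesses the frame, the ordered partition into blocks, sets $S$ and $U$ satisfying (16), and a timing for each class in $S$. The logarithm of the number of guesses is

$$O(4^mB+nm/\varepsilon+\varepsilon n\log n).\tag{17}$$

*The comparison system.* Introduce a variable for each block, ranging over the linear orders of that block. These orders, with the order of the blocks, give a linear order of $N$. Compute $l_j$ and $l'_j$ by (15), using this order and the guessed timings. Then $l'_j$ is a constant, $l_j$ depends only on the variable for the block of $j$, and $l'_j\le l_j$.

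For $i\in N_a$, let $u_i$ be the minimum of $l_j-d_{ij}$ over the operations $j$ which follow $i$ in the same block, use the same machine, and have $(a,j)\notin U$. Empty minima are $T$. Thus $u_i$ depends only on the variable for the block of $i$.

Introduce also a variable for each class $N_a$. Its value is a timing together with a *cut* for every pair $(a,j)\in U$. To form a cut, list the operations of $N_a\setminus\{j\}$ on the machine of $j$ by increasing time, with ties broken by index, and divide this list into an initial part $I_{aj}$ and a final part $F_{aj}$. There are at most $n+1$ ways to do so.

Impose (2) and the comparisons

$$l_j\le t_j\le u_j\qquad(j\in N),\tag{18}$$

$$\max_{i\in I_{aj}}(t_i+d_{ij})\le t_j\le\min_{i\in F_{aj}}(t_i-d_{ji})\qquad((a,j)\in U).\tag{19}$$

Finally, retain only those values of class variable $a$ for which

$$t_i+d_{ij}\le l'_j\tag{20}$$

whenever $i\in N_a$, $(a,j)\notin U$, and $j$ is in a later block than $i$ on the same machine. A guess that leaves an empty list is rejected.

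*Correctness.* For the correct guess, $t^*$ with its own orders and cuts satisfies all these conditions. Indeed, (19) and the lower bounds in (18) hold because $t^*$ is a schedule. Condition (20) and the upper bounds in (18) hold by the definition of $U$.

Conversely, consider a solution for any guess. Let $i\in N_a$ and $j$ use the same machine, with $i$ before $j$ in the chosen linear order. If $(a,j)\in U$, then (19) gives one of the two alternatives in (3). If $(a,j)\notin U$ and the blocks differ, then (20) and (18) give $t_i+d_{ij}\le l'_j\le l_j\le t_j$. If $(a,j)\notin U$ and the blocks coincide, then (18) gives $t_i+d_{ij}\le u_i+d_{ij}\le l_j\le t_j$. Hence the solution is a schedule.

*Running time.* By (16), the hypotheses of Theorem 1 hold with

$$W=6n\log(n+1)/\varepsilon,\qquad g=\lceil7n/\varepsilon\rceil.$$

Adding the exponent in (8) to (17) gives $O(E)$.

If $B\le n^{1-\delta}$, take $m=\lceil(\log n)^{4/5}\rceil$. Then $4^mB=o(n)$, and the other terms of (14) are $O(n(\log n)^{9/10}\log\log n)$. If $B=o(n\log n)$, take the largest $m$ with $8^m\le\min\{\log n,\ (n\log n)/B\}$. Then $m\to\infty$, and every term of (14) is $o(n\log n)$. Q.E.D.

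For still longer numbers, Lemma 2 alone improves on enumeration.

**THEOREM 4:** Every problem $P$ can be solved deterministically in time $\sqrt{n!}\;2^{O(n\log\log n)}|P|^{O(1)}$.

**PROOF:** Guess the set $A$ of the $\lfloor n/2\rfloor$ operations that start first. Reject it if a conjunctive arc leads from $N\setminus A$ to $A$.

For every order of $A$ consistent with $Z$, compute the earliest starting times, using the arcs within $A\cup\{0\}$ oriented by that order. For every such order of $N\setminus A$, compute the latest starting times, using the arcs within $(N\setminus A)\cup\{n+1\}$ and $t_{n+1}=T$. This gives two lists of at most $\lceil n/2\rceil!$ vectors.

A vector from each list together form a schedule if, for every $j\in(N\setminus A)\cup\{n+1\}$,

$$\max\{t_i+d_{ij}: i\in A\cup\{0\},\ (i,j)\text{ is an arc}\}\le t_j,\tag{21}$$

where an empty maximum is zero. Conversely, any schedule supplies a set $A$ and two orders satisfying (21), because moving its first half earlier and its second half later preserves these inequalities.

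Apply Lemma 2 with $e\le n+1$ and $h=O(n\log n)$. There are $2^{O(n\log\log n)}$ labelings. For each, a pair with equal labels can be found by sorting. Since there are at most $2^n$ choices of $A$, and $\lceil n/2\rceil!\le\sqrt{n!}\,2^{O(n)}$, the bound follows. Q.E.D.

We do not know whether time $n^{o(n)}|P|^{O(1)}$ is attainable for nonseparable lengths of unrestricted size, or whether the classical job shop can be solved in time $2^{O(n)}|P|^{O(1)}$.

## REFERENCES

[1] Balas, E., "Machine Sequencing: Disjunctive Graphs and Degree-Constrained Subgraphs," Naval Research Logistics Quarterly *17*, 1–10 (1970).

[2] Bentley, J. L., "Multidimensional Divide-and-Conquer," Communications of the ACM *23*, 214–229 (1980).

[3] Clarkson, K. L., "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small," Journal of the ACM *42*, 488–499 (1995).

[4] Claude (Anthropic), "A $2^{o(n)}$ Time Algorithm for 3-SAT," preprint (Oct. 2026).

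[5] Gromicho, J. A. S., J. J. van Hoorn, F. Saldanha-da-Gama, and G. T. Timmer, "Solving the Job-Shop Scheduling Problem Optimally by Dynamic Programming," Computers & Operations Research *39*, 2968–2977 (2012).

[6] Horowitz, E., and S. Sahni, "Computing Partitions with Applications to the Knapsack Problem," Journal of the ACM *21*, 277–292 (1974).

[7] Impagliazzo, R., S. Lovett, R. Paturi, and S. Schneider, "0-1 Integer Linear Programming with a Linear Number of Constraints," arXiv:1401.5512 (2014).

[8] Jansen, K., F. Land, and K. Land, "Bounding the Running Time of Algorithms for Scheduling and Packing Problems," SIAM Journal on Discrete Mathematics *30*, 343–366 (2016).

[9] Koana, T., S. Kumabe, and J. Nederlof, "Subexponential-Time Algorithms for $k$-Set Cover and Hamiltonicity via Containers," arXiv:2612.05927 (2026).

[10] Kowalik, Ł., and A. Socała, "Assigning Channels via the Meet-in-the-Middle Approach," arXiv:1407.7161 (2014).

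[11] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch, "ETH is Dead, Long Live SH," arXiv:2611.02650 (2026).

[12] OpenAI, "The Exponential Time Hypothesis is False," preprint, github.com/openai/math (Oct. 2026).

[13] Roy, B., and B. Sussmann, "Les problèmes d'ordonnancement avec contraintes disjonctives," SEMA, Note D.S. No. 9 bis (1964).

[14] Socała, A., "Tight Lower Bound for the Channel Assignment Problem," arXiv:1407.7162 (2014).

[15] T'kindt, V., F. Della Croce, and M. Liedloff, "Moderate Exponential-Time Algorithms for Scheduling Problems," 4OR *20*, 533–566 (2022).
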